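# A short proof for an amended stochastic MPC scheme for distributed systems with multiplicative uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mark and Liu state that their distributed stochastic model predictive controller is recursively feasible, satisfies its chance constraints and gives $\mathbb E\|x(k)\|_Q^2\to0$. As printed, the statement is false. We give a short, self-contained proof of all three conclusions after three amendments. The terminal conditions must refer to the covariance recursion that the controller uses. For convergence, the initialization must be chosen by cost. For input constraints, the predicted variance needs a neighborhood factor. Counterexamples show that no amendment can simply be dropped. The noise is i.i.d. in time with finite variance, the optimization is exact, and the chance constraints are understood in prediction from the last reset, as in the original. One shift of the mean-covariance pair replaces the separate mean and variance calculations. A further step, absent from the original, proves convergence of the true closed-loop state for every block-diagonal $Q\ge0$.

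## 1 Introduction

Under unbounded noise, a model predictive control (MPC) problem can be infeasible at the measured state. Farina et al. [2] therefore let the controller start either from the measurement (a *reset*) or from the previously predicted mean and covariance. Farina and Scattolini [3] apply this idea to multiplicative noise, using moment predictions as in Primbs and Sung [4].

In [1], Mark and Liu extend the scheme to networks by means of a block-diagonal covariance bound [5] and time-varying local terminal sets [6]. Their proof follows [3] and is our point of comparison. It imports two invariance lemmas from [6] and a covariance lemma from [5], expands the mean and variance costs separately, and cancels terms between them.

Hewing and Zeilinger [7] and Köhler and Zeilinger [8] explain, for additive noise, that resets make the closed-loop distribution differ from the predicted one. Ravasio and Farina [9] obtain closed-loop guarantees under multiplicative noise for a different controller, based on indirect feedback.

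In this paper we prove the main theorem of [1] with the following amendments.

- **(A1)** The terminal conditions are imposed on the scaled covariance recursion used online. The proof in [1] treats the scaled and unscaled recursions as interchangeable.
- **(A2)** For convergence, the cheaper feasible initialization is selected. This is what the optimization problem [1, (20)] prescribes and what the proof in [1] uses. Algorithm 2 of [1] instead resets whenever possible.
- **(A3)** For input chance constraints, the predicted input variance is multiplied by the size of the neighborhood.

The simplification is to treat the mean-covariance pair as one deterministic state and apply the standard shift argument of nominal MPC [10] once. One terminal inequality then replaces both cost expansions, and no lemma from [1], [5] or [6] is needed. This gives recursive feasibility and decay of the predicted cost, which is where the argument of [1] ends. Since resets depend on the noise, the predicted cost need not bound the true expected cost. We close this gap with a pathwise estimate.

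Sections 2 and 3 describe the system and the controller, Section 4 states the theorem, and Section 5 gives the counterexamples. The proofs are in the appendix and do not use Section 5.

### Notation

Matrix inequalities refer to the semidefinite order, and $\|x\|_Q^2=x^\top Qx$. For subsystem $i$, $[x]_i$ is the corresponding block of a vector and $[X]_i$ the corresponding diagonal block of a matrix. The block-diagonal part of $X$ is $\mathcal D(X)$. If $P$ is block-diagonal, then $\operatorname{tr}(P\mathcal D(X))=\operatorname{tr}(PX)$.

## 2 Distributed systems and chance constraints

There are $M$ subsystems. Subsystem $i$ has a neighborhood $\mathcal N_i\ni i$ of size $\nu_i$. We call a block matrix *structured* if its $(i,j)$ block vanishes for $j\notin\mathcal N_i$. The state $x\in\mathbb R^n$ starts from a deterministic $x(0)$ and obeys

$$x(k+1)=Ax(k)+Bu(k)+W_k\big(Cx(k)+Du(k)\big).\tag{1}$$

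Here $A,C$ are structured, $B,D$ are block-diagonal, and $W_k=\operatorname{diag}_i(w_i(k)I)$. The noise is white, by which we mean that the $W_k$ are i.i.d. The scalars $w_i(k)$ have mean zero and variance one and are uncorrelated across subsystems. Hence $\mathbb E\{W_kXW_k\}=\mathcal D(X)$ for fixed $X$.

Each subsystem has finitely many constraints

$$\Pr(h[x(k)]_i\le1)\ge p\qquad\text{or}\qquad\Pr(h[u(k)]_i\le1)\ge p,\tag{2}$$

each with its own row vector $h$ and level $p\in(0,1)$.

## 3 Stochastic MPC

### 3.1 Predictive mean-variance dynamics

Fix a structured gain $K$, and put $A_K=A+BK$ and $C_K=C+DK$. For block-diagonal $X$, define the block-diagonal matrix $\mathcal LX$ by

$$[\mathcal LX]_i=\nu_i\,[A_KXA_K^\top+C_KXC_K^\top]_i .$$

The map $\mathcal L$ is linear and order-preserving. The prediction model of [1], with nominal input $v$, is

$$z^+=Az+Bv,\qquad\Sigma^+=\mathcal L\Sigma+\mathcal D(gg^\top),\qquad g=Cz+Dv.\tag{3}$$

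Under the input $u=v+K(x-z)$, the error $e=x-z$ obeys

$$e^+=F_ke+W_kg,\qquad F_k=A_K+W_kC_K.\tag{4}$$

The next lemma uses the scaling idea of [5], but only for diagonal blocks.

**Lemma 1.** *Start $e$ and $\Sigma$ at zero and drive their recursions in (4) and (3) by the same deterministic sequence of vectors $g$. Then at every step $\mathbb Ee=0$, and $X=\mathbb E\{ee^\top\}$ satisfies*

$$[X]_i\le[\Sigma]_i,\qquad[KXK^\top]_i\le\nu_i[K\Sigma K^\top]_i\qquad\text{for all }i.$$

### 3.2 Chance constraint reformulation

Fix $\epsilon\in(0,1]$ and let $f^2=p/(1-p)$. Following [2], the constraints (2) are replaced by

$$\begin{aligned}h[z]_i&\le1-\frac\epsilon2-\frac{f^2}{2\epsilon}\,h[\Sigma]_ih^\top,\\ h[v]_i&\le1-\frac\epsilon2-\frac{f^2}{2\epsilon}\,\mu_i\,h[K\Sigma K^\top]_ih^\top.\end{aligned}\tag{5}$$

We allow both $\mu_i=1$, as in [1], and $\mu_i=\nu_i$, which is (A3).

### 3.3 Cost function

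Let $Q\ge0$, $R>0$ and $P>0$ be block-diagonal with blocks $Q_i,R_i,P_i$, and put $Q_K=Q+K^\top RK$. The stage and terminal costs are

$$\ell(z,\Sigma,v)=\|z\|_Q^2+\|v\|_R^2+\operatorname{tr}(Q_K\Sigma),\qquad V(z,\Sigma)=\|z\|_P^2+\operatorname{tr}(P\Sigma).$$

### 3.4 Terminal constraints

Let $\mathbb Z_f=\{z:\|z\|_P^2\le\alpha\}$, let $\Sigma_f\ge0$ be block-diagonal, and let $\gamma_i$ be quadratic forms.

**Assumption 2.** The terminal ingredients satisfy the following conditions.

**(T1)** For all $z$, $\sum_i\gamma_i(z)\le0$, and for each $i$,
$$\|[A_Kz]_i\|_{P_i}^2+\|[C_Kz]_i\|_{P_i}^2+\|[z]_i\|_{Q_i}^2+\|[Kz]_i\|_{R_i}^2\le\|[z]_i\|_{P_i}^2+\gamma_i(z).$$

**(T2)** $\operatorname{tr}(P\mathcal LX)+\operatorname{tr}(Q_KX)\le\operatorname{tr}(PX)$ for all block-diagonal $X\ge0$.

**(T3)** $\mathcal L\Sigma_f+\mathcal D(C_Kzz^\top C_K^\top)\le\Sigma_f$ for all $z\in\mathbb Z_f$.

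**(T4)** $(z,\Sigma_f,Kz)$ satisfies (5) for all $z\in\mathbb Z_f$.

**Remark 3.** Up to the amendments, these are the design requirements of [1]. Condition (T1) is [1, (21)], and (T4) is [1, (18)] when $\mu_i=1$. If the factors $\nu_i$ are deleted from $\mathcal L$, then (T2) follows from [1, (13)] by taking traces, and (T3) follows from [1, (17), (24)]. Keeping the factors is (A1). To enforce it, impose the synthesis inequalities of [1] with the $i$-th block rows of $A,B,C,D$ multiplied by $\sqrt{\nu_i}$.

### 3.5 Initial conditions and optimization problem

A *plan* at time $k$ is a trajectory $(z(t|k),\Sigma(t|k))_{t=0}^N$ of (3), where $N\ge1$, with inputs $v(t|k)$. It starts in one of two modes:

- **(S1)** at $(x(k),0)$, which is a reset;
- **(S2)** at $(z(1|k-1),\Sigma(1|k-1))$, available for $k\ge1$.

The plan is *feasible* if (5) holds for $t=0,\dots,N-1$ and

$$\|[z(N|k)]_i\|_{P_i}^2\le\alpha_i(k)\ \text{ for all }i,\qquad\Sigma(N|k)\le\Sigma_f.\tag{6}$$

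Its cost is the sum of its $N$ stage costs and its terminal cost. In either mode, the feasible inputs form a closed convex set, and the cost is strictly convex and coercive in them. A feasible mode therefore has a unique optimal plan. As in the proof in [1], we take this plan to be computed exactly, so the distributed solver plays no role.

A *selection rule* chooses a feasible mode, if there is one, as a measurable function of the history. The controller takes the optimal plan in that mode and sets

$$u(k)=v(0|k)+K\big(x(k)-z(0|k)\big),\qquad\alpha_i(k+1)=\alpha_i(k)+\gamma_i(z(N|k)),\tag{7}$$

where $\alpha_i(0)\ge0$ and $\sum_i\alpha_i(0)\le\alpha$. The *minimum-cost rule* (A2) selects a feasible mode of least optimal cost.

We write $J_k$ for the cost of the selected plan and $z_k,\Sigma_k,v_k,g_k,\ell_k$ for its values at $t=0$. We also put $e_k=x(k)-z_k$.

## 4 Main result

In [1, Sec. 3.6], the probabilities in (2) refer to predictions from the last reset. We make this precise as follows.

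**Definition 4.** The *continuation* from a reset at time $\tau$ is the trajectory obtained with the same noise by using (S2) at all later times. A constraint (2) holds *in prediction* if, for every reset time $\tau$, the continuation satisfies it at all $k\ge\tau$, conditionally on the history up to $\tau$.

Time $0$ is a reset, so every $k\ge0$ is covered. The state of a continuation equals the true state up to and including the time of the next reset.

**Theorem 5.** *Consider the system and controller of Sections 2 and 3 under Assumption 2, and let (S1) be feasible at $k=0$.*

1. *For every selection rule and every noise path, (S2) is feasible at all $k\ge1$.*
2. *For every selection rule, the state chance constraints hold in prediction. If $\mu_i=\nu_i$, so do the input chance constraints.*
3. *Under the minimum-cost rule, $\sum_k\ell_k\le J_0$ on every noise path, and the true closed-loop state satisfies $\mathbb E\|x(k)\|_Q^2\to0$.*

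## 5 Examples

Examples 5.1–5.3 each drop one amendment. Example 5.4 shows that "in prediction" cannot be replaced by an unconditional statement. All four use $\Sigma_f=P^{-1}$, as [1] does, and $R=I$.

### 5.1 Without (A1), recursive feasibility fails

Take two neighboring scalar subsystems with independent Gaussian noises and no chance constraints. Let

$$A=0.8\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad C=0.1I,\quad B=D=K=0,\quad P=I,\quad Q=\tfrac14I,\quad N=1.$$

Set $\gamma_1=-\gamma_2=0.64([z]_2^2-[z]_1^2)$, $\alpha=\frac12$, $\alpha_i(0)=\frac14$ and $x(0)=(\frac12,\frac12)$. The unscaled terminal conditions of [1] hold, and (S1) is feasible at time $0$.

With positive probability, $w_i(k)\ge12$ for both $i$ and all $k<25$. Then both states are at least $1$ for $1\le k\le25$. So $\|Ax(k)\|^2>\alpha$, and (S1) is infeasible at these times. Under (S2),

$$\operatorname{tr}\Sigma(1|k)\ge0.005\cdot1.3^k,$$

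which exceeds $\operatorname{tr}\Sigma_f=2$ at $k=25$. By that time both modes are infeasible.

### 5.2 Without (A2), convergence fails

Take $M=N=1$ and

$$x^+=\tfrac12x+u+\big(\tfrac1{20}x-10u\big)w,$$

with no chance constraints. Let $K=0$, $P=1$, $Q=\frac12$, $\gamma_1=0$, $\alpha=\alpha_1(0)=10^{-4}$ and $x(0)=0.1$. With probability $\frac23$ let $w=-\frac12$. Otherwise let $w$ be $\frac12$ plus a gamma variable of mean $\frac12$ and variance $\frac32$. This noise is unbounded, with mean zero and variance one, and Assumption 2 holds.

Suppose the controller resets whenever possible, and let $|x|\ge0.04$.

- In (S1), $|z^+|\le0.01$ and $g=5.05x-10z^+$. Since $|w|\ge\frac12$, we get $|x^+|\ge\frac12|g|-0.01>0.04$.
- Mode (S2) is used only if $|x|>0.1$, because otherwise $v=-x/2$ is feasible in (S1). Its cost is $102v^2$ plus a constant, and $v=0$ is feasible. Hence $u=0$ and $|x^+|=(\frac12+\frac w{20})|x|>0.04$.

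Thus $|x(k)|\ge0.04$ for all $k$.

### 5.3 Without (A3), an input constraint fails

Take a star with center $0$, which has state $(a,b)$, and $18$ leaves with scalar states $y_i$. With Gaussian noise and $B=D=0$, let

$$a^+=0,\qquad b^+=aw_0,\qquad y_i^+=b.$$

Start with $a=1$ and all other states zero. Let $[Kx]_0=\frac1{18}\sum_iy_i$, and let the other gains vanish. Impose $\Pr([u]_0\le1)\ge0.9$ with $\mu_0=\epsilon=1$, $Q=0$ and $N=3$.

Let $P$ be diagonal with weights $10^4,10^2,1$ on $a,b,y_i$. Assumption 2 holds with $\gamma_i=b^2-y_i^2$ on the leaves, $\gamma_0=-\sum_{i\ge1}\gamma_i$ and small $\alpha$.

The predicted input variance is $\frac19$ at time $2$ and zero otherwise. So $v=0$ is feasible and optimal throughout the continuation from time $0$. But there $[u(2)]_0=w_0(0)$, which is at most $1$ with probability less than $0.85$. The example also disproves the claim in [1, Sec. 3.1] that the block-diagonal recursion bounds the full covariance matrix.

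### 5.4 Unconditional chance constraints can fail

For additive noise this effect is known [7, 8]. Take $M=1$, the state $(a,b,r,y)$ with initial value $(1,0,0,0)$, and

$$a^+=0,\qquad b^+=aw,\qquad r^+=1.2a,\qquad y^+=b+(r+u)w.$$

Let $w$ equal $2$ with probability $0.18$, equal $-\frac12$ with probability $0.72$, and be standard Gaussian otherwise. Impose $\Pr(y\le\sqrt3)\ge\frac34$ with $\epsilon=1$, so that (5) reads $z_y/\sqrt3\le(1-\Sigma_{yy})/2$. Let $N=3$, $K=0$ and $Q=0$. Assumption 2 holds with $P=\operatorname{diag}(200,20,20,2)$, $\gamma_1=0$ and small $\alpha$.

The first optimal plan has inputs $(0,-1.2,0)$, with the middle entry forced by the constraint at time $2$.

- If $w(0)=2$, then (S1) is infeasible at time $1$, and $y(2)=2$.
- If $w(0)=-\frac12$, then (S1) is feasible with $v=0$ and cost zero, while (S2) has positive cost. So $y(2)=1.9$ when $w(1)=2$.

Under both the minimum-cost rule and Algorithm 2 of [1], therefore,

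$$\Pr(y(2)>\sqrt3)\ge0.18+0.72\cdot0.18>\tfrac14 .$$

## 6 Conclusion

With amendments (A1)–(A3), i.i.d. noise and exact optimization, the scheme of Mark and Liu is recursively feasible, meets its chance constraints in prediction and satisfies $\mathbb E\|x(k)\|_Q^2\to0$. Feasibility and cost decrease come from one deterministic shift. Probability enters only when the predicted moments are compared with the error.

## References

[1] C. Mark and S. Liu. A stochastic MPC scheme for distributed systems with multiplicative uncertainty. *Automatica*, 2022. arXiv:1908.09337.

[2] M. Farina, L. Giulioni, L. Magni and R. Scattolini. A probabilistic approach to model predictive control. *Proc. 52nd IEEE CDC*, 7734–7739, 2013.

[3] M. Farina and R. Scattolini. Model predictive control of linear systems with multiplicative unbounded uncertainty and chance constraints. *Automatica* 70, 258–265, 2016.

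[4] J. A. Primbs and C. H. Sung. Stochastic receding horizon control of constrained linear systems with state and control multiplicative noise. *IEEE Trans. Autom. Control* 54(2), 221–230, 2009.

[5] M. Farina, L. Giulioni and R. Scattolini. Distributed predictive control of stochastic linear systems with chance constraints. *Proc. American Control Conference*, 2016.

[6] C. Conte, C. N. Jones, M. Morari and M. N. Zeilinger. Distributed synthesis and stability of cooperative distributed model predictive control for linear systems. *Automatica* 69, 117–125, 2016.

[7] L. Hewing and M. N. Zeilinger. Stochastic model predictive control for linear systems using probabilistic reachable sets. *Proc. 57th IEEE CDC*, 5182–5188, 2018. arXiv:1805.07145.

[8] J. Köhler and M. N. Zeilinger. Recursively feasible stochastic predictive control using an interpolating initial state constraint. *IEEE Control Systems Letters* 6, 2743–2748, 2022. Extended version: arXiv:2203.01073.

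[9] D. Ravasio and M. Farina. Stochastic MPC for linear systems with unbounded multiplicative noise guaranteeing closed-loop chance constraints satisfaction. *IEEE Control Systems Letters*, 2024.

[10] D. Q. Mayne, J. B. Rawlings, C. V. Rao and P. O. M. Scokaert. Constrained model predictive control: Stability and optimality. *Automatica* 36(6), 789–814, 2000.

## Appendix A. Proof of Lemma 1

Since $W_k$ is centered and independent of the current $e$, the mean stays zero and

$$X^+=A_KXA_K^\top+\mathcal D(C_KXC_K^\top+gg^\top).$$

Suppose $\mathcal D(X)\le\Sigma$, as holds initially. For structured $Y$ and any row vector $h$, the Cauchy–Schwarz inequality gives

$$h[YXY^\top]_ih^\top=\mathbb E\Big(\sum_{j\in\mathcal N_i}hY_{ij}[e]_j\Big)^2\le\nu_i\sum_{j\in\mathcal N_i}\mathbb E\big(hY_{ij}[e]_j\big)^2\le\nu_i\,h[Y\Sigma Y^\top]_ih^\top .$$

Taking $Y=A_K$ and $Y=C_K$ yields $\mathcal D(X^+)\le\Sigma^+$, which completes the induction. Taking $Y=K$ yields the second bound. ∎

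## Appendix B. Proof of Theorem 5

**Step 1: the shift.** Let $(z,\Sigma)$ be the endpoint of the plan at time $k$. By (T1) and (7), $\sum_i\alpha_i(k)\le\alpha$, so $z\in\mathbb Z_f$. Append the input $Kz$. It satisfies (5), by (T4) and $\Sigma\le\Sigma_f$. The new endpoint is

$$z^+=A_Kz,\qquad\Sigma^+=\mathcal L\Sigma+\mathcal D(C_Kzz^\top C_K^\top).$$

By (T1), $\|[z^+]_i\|_{P_i}^2\le\alpha_i(k)+\gamma_i(z)=\alpha_i(k+1)$. By (T3), $\Sigma^+\le\Sigma_f$. Summing (T1) over $i$ and adding (T2) with $X=\Sigma$ gives

$$V(z^+,\Sigma^+)+\ell(z,\Sigma,Kz)\le V(z,\Sigma).$$

Deleting the first step therefore leaves a feasible (S2) plan for time $k+1$, of cost at most $J_k-\ell_k$. This proves part 1. Under the minimum-cost rule it also gives $0\le J_{k+1}\le J_k-\ell_k$, so on every path

$$\sum_k\ell_k\le J_0.\tag{8}$$

**Step 2: chance constraints.** Condition on the history up to a reset. The problem in mode (S2) does not involve the measured state, so $z_k,\Sigma_k,v_k$ are deterministic along the continuation, and Lemma 1 applies.

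For a state constraint, put $s=h[\Sigma_k]_ih^\top$ and $d=1-h[z_k]_i$. By (5), $d\ge\epsilon/2+f^2s/(2\epsilon)$, so $d>0$ and $d^2\ge f^2s$. Cantelli's inequality says that a centered variable of variance at most $s$ exceeds $d>0$ with probability at most $s/(s+d^2)$. Applied to $h[e_k]_i$, it bounds the violation probability by $1/(1+f^2)=1-p$.

For an input constraint with $\mu_i=\nu_i$, use $h[Ke_k]_i$, $s=\nu_ih[K\Sigma_kK^\top]_ih^\top$ and $d=1-h[v_k]_i$. This proves part 2.

**Step 3: the true state.** We have $\|x(k)\|_Q\le\sqrt{\ell_k}+\|e_k\|_Q$, and $\mathbb E\ell_k\to0$ by (8). It remains to show that $\|e_k\|_Q\to0$ in $L^2$. For $0\le j<k$, put

$$\Phi_{k,j}=F_{k-1}\cdots F_{k-j}W_{k-j-1},\qquad q_j(g)=\operatorname{tr}\big(Q\,\mathcal L^j\mathcal D(gg^\top)\big).$$

Let $\tau\le k$ be the last reset. Unrolling (4) and (3) from $e_\tau=0$ and $\Sigma_\tau=0$ gives, on each path,

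$$e_k=\sum_{j<k-\tau}\Phi_{k,j}\,g_{k-j-1},\qquad\sum_{j<k-\tau}q_j(g_{k-j-1})=\operatorname{tr}(Q\Sigma_k)\le\ell_k.\tag{9}$$

*Old terms are small.* Put $b_j=\operatorname{tr}(Q\mathcal L^{j-N+1}\Sigma_f)$ for $j\ge N-1$, and $b_j=J_0$ otherwise. For every $t$,

$$\mathcal L^{N-1}\mathcal D(g_tg_t^\top)\le\Sigma(N|t)\le\Sigma_f .$$

So each $q_j(g_{k-j-1})$ in (9) is at most $\min(\ell_k,b_j)$. Iterating (T2) shows $\sum_jb_j<\infty$. By the Jordan form of $\mathcal L$, the sequence $b_j$ is eventually a finite sum of polynomials times exponentials. Since it tends to zero, it decays geometrically, and $\sum_j\sqrt{b_j}<\infty$.

*Each term is controlled by its prediction.* Lemma 1, applied to the sequence $g,0,0,\dots$, gives $\mathbb E\|\Phi_{k,j}g\|_Q^2\le q_j(g)$ for fixed $g$. Choose a basis $d_1,\dots,d_n$ in which the nonnegative quadratic form $q_j$ is the sum of the squares of the first $r$ coordinates, and put

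$$\xi_{k,j}=\sum_{l\le r}\|\Phi_{k,j}d_l\|_Q^2 .$$

Then $\mathbb E\xi_{k,j}\le n$, and the law of $\xi_{k,j}$ does not depend on $k$. For $l>r$ we have $\|\Phi_{k,j}d_l\|_Q=0$ almost surely. By Cauchy–Schwarz, almost surely $\|\Phi_{k,j}g\|_Q^2\le\xi_{k,j}q_j(g)$ for all $g$ at once. Hence (9) gives

$$\|e_k\|_Q\le\sum_{j<k}\big(\xi_{k,j}\min(\ell_k,b_j)\big)^{1/2},$$

in which the reset time no longer appears.

The $j$-th summand has $L^2$ norm at most $\sqrt{nb_j}$. For fixed $j$ this norm tends to zero: in

$$\mathbb E\{\xi_{k,j}\ell_k\}\le T\,\mathbb E\ell_k+J_0\,\mathbb E\{\xi_{k,j}\mathbf 1(\xi_{k,j}>T)\},$$

let first $k\to\infty$ and then $T\to\infty$. The triangle inequality in $L^2$ and dominated convergence for the sum over $j$ now prove part 3. ∎

**Remark 6.** For $Q>0$, Step 3 can be replaced by one estimate. A reset can only reduce $\|e\|_P$, and $\|g_k\|^2$ is at most a constant times $\ell_k$. So (T1) and Young's inequality give, for some constant $c$,

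$$\mathbb E\|e_{k+1}\|_P^2\le\mathbb E\big\{\|A_Ke_k\|_P^2+\|C_Ke_k+g_k\|_P^2\big\}\le\mathbb E\big\{\|e_k\|_P^2-\tfrac12\|e_k\|_Q^2+c\,\ell_k\big\}.$$

Summing over $k$ and using (8) yields the stronger conclusion $\sum_k\mathbb E\|x(k)\|_Q^2<\infty$.
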